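# A Tight Congestion–Dilation Tradeoff for Uniform Multicommodity Flow in Simple Graphs of Constant Diameter, with Applications to Packet Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to send equal amounts of flow between all pairs of nodes along short paths. The network is a simple $n$-node graph with unit capacities, edge expansion at least $\alpha$ and diameter at most $D$, where $D\ge3$ is fixed and degrees are unrestricted. Our main result determines the worst-case path length, up to factors depending only on $D$, for every congestion between $\Theta(\log(\alpha n)/\alpha)$ and $n$.

Leighton and Rao proved that a bounded-degree network can route any permutation in $O(\log n/\alpha)$ steps, and asked whether a constraint on the diameter could replace the bound on the degree. We show that it cannot, and that the worst-case off-line routing time is

$$\Theta\left(\frac{\log(\alpha n)}{\alpha}+\min\left\{\Big(\frac n\alpha\Big)^{1/2},\ \Big(\frac{n^{D-1}}{\alpha}\Big)^{1/(D+2)}\right\}\right).$$

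For constant expansion, the time is $O(1)$ at diameter 2, $\Theta(n^{2/5})$ at diameter 3, and $\Theta(\sqrt n)$ at every fixed diameter from 4 on. The second term remains a lower bound when packets may be coded. The method also gives a tight form of Menger's theorem for these graphs: $k$ edge-disjoint paths between two nodes can always be chosen with average length $O(k^{(D-1)/2})$, independently of $n$.

## 1 Introduction

### 1.1 Uniform Flows on Short Paths

A *network* is a connected simple graph $G=(V,E)$ with $n$ nodes and unit edge capacities. Its *flux*, or edge expansion, is the largest $\alpha$ such that every set $S$ of at most $n/2$ nodes is left by at least $\alpha|S|$ edges. An *$(n,\alpha,D)$-network* has flux at least $\alpha$ and diameter at most $D$. We assume that $2/n\le\alpha\le n/2$. Unless we say otherwise, $D\ge3$ is fixed and implicit constants may depend on it. Logarithms are binary.

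A *uniform flow* sends $1/n$ units from each node to each other node. Its *congestion* is the largest load on an edge, and its *dilation* is the largest number of edges on a path that it uses. If the congestion is $C$, then the network sustains a total throughput of about $F=n/C$.

Leighton and Rao [14] proved that congestion $O(\log n/\alpha)$ is always attainable. When degrees are bounded, they attain the same dilation simultaneously. Their first open question asks whether this extends to unbounded degrees if the diameter is constrained.

Each of the two obvious obstacles is then absent. The flux supplies paths with low congestion, and the diameter supplies short paths. The issue is whether the same paths can do both. The answer is governed by the function

$$\Lambda(n,F)=\min\left\{\sqrt{\frac n\alpha},\ \ F^{D/2-1}\Big(1+\frac{F}{\sqrt{\alpha n}}\Big)\right\}.\tag{1}$$

**Theorem 1** *There is a constant $c=c(D)$ such that the following hold whenever $c\log(\alpha n)/\alpha\le C\le n$ and $F=n/C$.*

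*(a) Every $(n,\alpha,D)$-network has a uniform flow with congestion at most $C$ and dilation $O(\Lambda(n,F))$.*

*(b) In some $(n,\alpha,D)$-network, every uniform flow with congestion at most $C$ has average path length $\Omega(\Lambda(n,F))$.*

Thus the necessary path length grows like $F^{D/2-1}$ until the throughput reaches $\sqrt{\alpha n}$, and like $F^{D/2}/\sqrt{\alpha n}$ afterwards, subject to the ceiling $\sqrt{n/\alpha}$. When $\alpha$ is below a small constant, the lower limit on $C$ is also of the right order, even for $D=3$.

Theorem 1 is proved in Section 2. The rest of this section describes the method and the applications, whose proofs are in Sections 3 and 4. Section 5 lists some questions.

### 1.2 Proof Method

In the dual problem, an adversary lengthens the edges subject to a budget and tries to move most pairs of nodes far apart. Our main tool is a covering lemma for the resulting metric. If the graph has diameter $D$ and the budget is $F\ell$, with $\ell\ge F^{D/2-1}$, then all but $2F^{D/2}$ nodes can be covered by sets whose diameters *add up* to $O(\ell)$.

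As a ball grows, it therefore spends only $O(\ell)$ of its radius near the covered nodes. At other radii, its short boundary edges join exceptional nodes. A simple graph needs many nodes to supply many edges, so the flux soon exhausts the exceptional nodes. We combine this with the region growing of [14] in a way that loses no logarithmic factor in the path length.

The matching examples are chains of cliques. A hierarchy of shortcuts gives them a small diameter but carries too little traffic to help.

### 1.3 Application to Packet Routing

Suppose that each edge can carry one packet in each direction per step. Put

$$T_0=\min\left\{\Big(\frac n\alpha\Big)^{1/2},\ \Big(\frac{n^{D-1}}{\alpha}\Big)^{1/(D+2)}\right\},\qquad T=\frac{\log(\alpha n)}{\alpha}+T_0 .\tag{2}$$

Our second main result, Theorem 2, says that any bounded-degree graph on the nodes of an $(n,\alpha,D)$-network can be embedded with congestion and dilation $O(T)$, and that this is best possible. Paths with congestion and dilation $O(T)$ can be scheduled off-line in $O(T)$ steps with constant-size edge queues [13]. Hence the worst-case time for routing a permutation, or for simulating one step of a bounded-degree network, is $\Theta(T)$.

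Diameter 2 is exceptional. Every edge of a shortest path then touches an end of that path, so shortest paths give constant congestion. For $\alpha=\Theta(1)$ we obtain the following values.

| Restriction on the network | Worst-case routing time |
|---|---|
| bounded degree [14] | $\Theta(\log n)$ |
| diameter 2 | $\Theta(1)$ |
| diameter 3 | $\Theta(n^{2/5})$ |
| any fixed diameter $D\ge4$ | $\Theta(n^{1/2})$ |

The failure does not require large degrees. With maximum degree $\Delta$, the known upper bound is $O(\Delta\log n/\alpha)$ [12, 15]. Theorem 3 shows that, for constant flux and $\Delta\le n^{1/3}$, the whole factor $\Delta$ is needed even when the diameter is $O(\log n)$.

### 1.4 Application to Disjoint Paths

Galil and Yu [8] showed that $k$ edge-disjoint paths between two nodes of a simple graph can be chosen with average length $O(n/\sqrt k)$. Theorem 4 gives a bound that does not involve $n$. In diameter $D$, the worst-case average length is $\Theta(k^{(D-1)/2})$.

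### 1.5 Previous Work

The best sum of congestion and dilation for a uniform flow is essentially the *flow number* of Kolman and Scheideler [12], who bound it in terms of flux and degree. Counting nodes in consecutive layers of a simple graph, which is the source of the term $\sqrt{n/\alpha}$, is an idea found in Even and Tarjan [7] and in [8].

Long paths overlaid with thin shortcuts are a standard source of distributed lower bounds. They appear in Peleg and Rubinovich [17], in Lotker, Patt-Shamir and Peleg [16] for constant diameter, and in Das Sarma et al. [5]. Our examples adapt this idea, and our argument against coding is a moving cut in the sense of [5] and of Haeupler, Wajc and Zuzic [9]. In view of these constructions, a negative answer to the question of [14] is not surprising. Our contribution is the exact tradeoff, including the upper bound for all networks. We know of no earlier tight bound in terms of flux and diameter. Kogan and Parter [11] obtain a nearly tight bound in constant diameter for the different problem of low-congestion shortcuts.

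The closest work on disjoint paths is by Chuzhoy, Parter and Tan [4]. In a $k$-edge-connected graph of diameter $D$, they pack $\Omega(k)$ spanning trees with congestion 2 and diameter $O((101k\log n)^D)$. They also use a hierarchy of shortcuts to show that exponential dependence on $D$ is necessary. For paths between two nodes, Theorem 4 finds the exact exponent. Finally, our covering lemma is related to the tradeoffs between weight and hop diameter for points on a line, due to Dinitz, Elkin and Solomon [6] and to Bhore and Milenković [1].

## 2 Proof of Theorem 1

A *weight function* assigns a number $x(e)\ge0$ to each edge. We write $x(P)$ for the total weight of a walk $P$. Part (a) rests on the following dual statement.

**Lemma 1** *Let $G$ be an $(n,\alpha,D)$-network, let $\log(\alpha n)/\alpha\le C\le n$, and let $F=n/C$. For every weight function of total weight 1, there are a node $v$ and walks $P_u$ from $v$ to all nodes $u$ such that each walk has $O(\Lambda(n,F))$ edges and $\sum_u x(P_u)=O(C)$.*

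Consider any demands in which each node is an endpoint of $O(1)$ units. Route the demand between $u$ and $u'$ along $P_u$ and $P_{u'}$, deleting loops. The $x$-weighted average of the edge loads is then $O(C)$. Since $x$ is arbitrary, the minimax theorem gives a fractional routing with congestion $O(C)$ and dilation $O(\Lambda(n,F))$. Part (a) follows by applying this with $C/c$ in place of $C$, because $\Lambda(n,cF)\le c^{D/2}\Lambda(n,F)$.

### 2.1 The Covering Lemma

Given a weight function, give edge $e$ the *length* $1+x(e)$, and let $d$ be the resulting distance. A path of length $\rho$ has at most $\rho$ edges and weight at most $\rho$. Diameters of sets refer to $d$. We use *hops* for distance in the unweighted graph.

**Lemma 2** *Suppose that any two nodes are within $D$ hops. Let $F\ge1$ and $\ell\ge F^{D/2-1}$, and let the total weight be at most $F\ell$. Then there is a set $Z$ of at most $2F^{D/2}$ nodes such that $V\setminus Z$ is covered by sets $Y_1,Y_2,\dots$ with*

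$$\sum_j(1+\operatorname{diam}Y_j)=O(\ell).$$

*Proof.* Let $h=\lfloor D/2\rfloor$. For $1\le i\le h$, put $s_i=\ell F^{i-D/2}$ and $r_i=2(s_1+\dots+s_i)$, and put $r_0=0$. Then $s_i\ge1$ and $r_i\le2is_i$.

Let $N_i(v)$ be the set of nodes within $i$ hops of $v$. Call $v$ *$i$-confined* if every node of $N_i(v)$ is within distance $r_i$ of $v$. Every node is 0-confined. For $i<h$, let $V_i$ consist of the nodes that are $i$-confined but not $(i+1)$-confined. Let $V_h$ consist of the $h$-confined nodes. These sets cover $V$.

In each $V_i$, choose a maximal set of *centers* at mutual distances greater than $2r_i$. The balls of radius $2r_i$ about the centers cover $V_i$, and the sets $N_i(v)$ of different centers are disjoint.

Suppose that $i<h$ and $v\in V_i$. Some edge touching $N_i(v)$ has weight greater than $s_{i+1}$. Otherwise all such edges would have length at most $2s_{i+1}$, and $v$ would be $(i+1)$-confined. There are at most $F\ell/s_{i+1}=F^{D/2-i}$ edges of this weight, so $V_i$ has at most $2F^{D/2-i}$ centers.

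Every node of $V_0$ is a center, and we take $Z=V_0$. For $1\le i<h$, the balls covering $V_i$ contribute at most $2F^{D/2-i}(1+8is_i)=O(\ell)$ to the sum.

It remains to cover $V_h$. If $D=2h$, any two sets $N_h(v)$ intersect, so $V_h$ has diameter at most $2r_h=O(\ell)$.

If $D=2h+1$, let $k$ be the number of centers of $V_h$. For each pair of centers, fix an edge joining their sets $N_h(\cdot)$. Such an edge exists by the bound on hops, and different pairs get different edges. At most $F$ edges have weight greater than $\ell$. Hence some center $v$ is paired by such an edge with at most $\min\{k,2F/k\}\le\sqrt{2F}$ other centers. All remaining centers are within distance $2r_h+1+\ell$ of $v$.

So $V_h$ is covered by one ball of radius $O(\ell)$ and at most $\sqrt{2F}$ balls of radius $2r_h=O(\ell/\sqrt F)$. Since $\sqrt F\le\ell$, these also contribute $O(\ell)$. ∎

Call $g:V\to\mathbb R$ *Lipschitz* if $|g(u)-g(v)|\le d(u,v)$ for all $u,v$. The *window* at $t$ is the set of nodes $u$ with $|g(u)-t|\le2$. Below, $\Lambda(b,F)$ means (1) with $b$ in place of $n$.

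**Lemma 3** *Let $F\ge1$ and $\Lambda=\Lambda(b,F)$, and let the total weight be at most $F\Lambda$. Every set $A$ of at most $b$ nodes has a subset $Z$ with $|Z|\le2\Lambda\sqrt{\alpha b}$ and the following property. For every Lipschitz function, the values of $t$ whose window meets $A\setminus Z$ form a set of measure $O(\Lambda)$.*

*Proof.* If $\Lambda=\sqrt{b/\alpha}$, take $Z=A$. Otherwise $\Lambda\ge F^{D/2-1}$ and $\Lambda\sqrt{\alpha b}\ge F^{D/2}$. Apply Lemma 2 with $\ell=\Lambda$, and intersect its exceptional set with $A$. The values of $t$ whose window meets $Y_j$ lie in an interval of length $4+\operatorname{diam}Y_j$. ∎

### 2.2 Growing the Paths

We now prove Lemma 1. Write $\Lambda=\Lambda(n,F)$, and note that $\Lambda\ge1$. As in [14], we first find a core that contains half of the nodes and then extend it.

An edge $uu'$ *crosses* $t$ if $g(u)\le t<g(u')$. An edge is *light* if its weight is at most 1, and *heavy* otherwise. For Lipschitz $g$, a light edge that crosses $t$ has both ends in the window at $t$. A heavy edge $e$ crosses a set of values of measure at most $1+x(e)\le2x(e)$.

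**Stage 1.** Scale the weights so that their total is $X=F\Lambda$. Take $Z$ from Lemma 3, with $A=V$ and $b=n$. Put

$$\epsilon=\frac{\alpha n}{32X},\qquad \delta=\frac{\sqrt{\alpha n}}{32\Lambda},$$

so that $\delta|Z|\le\alpha n/16$.

We remove regions one at a time. Let $U$ be the set of nodes not yet removed, and choose $v\in U$. Let $g(u)=d(v,u)$, where distance is still measured in all of $G$. Define

$$B(t)=\{u\in U:g(u)\le t\},\qquad z(t)=|Z\cap B(t)|.$$

Let $\eta(t)$ be the number of heavy edges inside $U$ that cross $t$, and let $y(t)=\int_0^t\eta$. Then $y(t)\le2X$. Call a radius $t\ge0$ *bad* in any of the following cases.

1. The window at $t$ meets $V\setminus Z$.
2. We have $\eta(t)>\epsilon y(t)$.
3. Case 1 does not apply, and more than $\delta z(t)$ light edges inside $U$ cross $t$.

We claim that the bad radii have measure $O(\Lambda)$. Lemma 3 handles Case 1.

In Case 2, $\eta(t)$ is a positive integer, so $\eta(t)\ge(1+\epsilon y(t))/2$. The nondecreasing function $\ln(1+\epsilon y)$ therefore grows at rate at least $\epsilon/2$ at these radii. Their measure is at most

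$$\frac2\epsilon\ln(1+2\epsilon X)=O\Big(\frac{X\log(\alpha n)}{\alpha n}\Big)=O\Big(\Lambda\,\frac{\log(\alpha n)}{\alpha C}\Big)=O(\Lambda).$$

In Case 3, write $z=z(t)$, $a=z(t)-z(t-2)$ and $a'=z(t+2)-z(t)$. Since $G$ is simple, at most $aa'$ light edges inside $U$ cross $t$. Thus $aa'>\delta z$. If $a\ge\sqrt{\delta z}$, then $\sqrt z-\sqrt{z-a}\ge\sqrt\delta/2$. Otherwise $a'>\sqrt{\delta z}$. Also $a'>\delta$, because $a\le z$, and together these give $z+a'\ge(\sqrt z+\sqrt\delta/4)^2$. In both cases,

$$\sqrt{z(t+2)}-\sqrt{z(t-2)}\ \ge\ \sqrt\delta/4 .$$

The left side is nonnegative for all $t$, and its integral is at most $4\sqrt{|Z|}$. Hence Case 3 has measure at most $16\sqrt{|Z|/\delta}\le128\Lambda$. This proves the claim.

Choose a radius $t=O(\Lambda)$ that is not bad. If $|B(t)|\ge n/2$, stop. Otherwise remove $B(t)$ from $U$ and repeat.

This process must stop. If it does not, then at some point the removed regions together contain between $n/4$ and $3n/4$ nodes, so at least $\alpha n/4$ edges leave their union. Each such edge was inside $U$, and crossed the chosen radius, when one of the regions was removed.

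For each region, $y(t)$ is at most twice the weight of the edges inside $U$ that touch the region. No edge is counted in this way for two regions. So at most $2\epsilon X=\alpha n/16$ heavy edges leave the union. The regions are disjoint, so at most $\delta|Z|\le\alpha n/16$ light edges leave it. This is a contradiction.

We have found a node $v$ and a set $K$ of at least $n/2$ nodes within distance $O(\Lambda)$ of $v$. The shortest paths from $v$ to $K$ have $O(\Lambda)$ edges. In the original scale, each has weight $O(\Lambda/X)=O(1/F)$.

**Stage 2.** We enlarge $K$ in rounds. Let $b=|V\setminus K|\le n/2$ at the start of a round, and suppose that $b>\max\{C,\alpha/2\}$. Put

$$F_b=\min\{\alpha b,\ F\sqrt{b/n}\},\qquad\Lambda_b=\Lambda(b,F_b).$$

Since $b>C\ge1/\alpha$, we have $F_b\ge1$. Since $b>\alpha/2$, we have $\Lambda_b\ge1/2$. Moreover $F_b/\sqrt{\alpha b}\le F/\sqrt{\alpha n}$ and $D/2-1\ge1/2$, so

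$$\Lambda_b\le(b/n)^{1/4}\Lambda.\tag{3}$$

Rescale the original weights so that their total is $F_b\Lambda_b$, and redefine $d$ and the light and heavy edges accordingly. Take $Z$ from Lemma 3 with $A=V\setminus K$. Let $g(u)=d(K,u)$, and let $\rho$ be the least $t$ for which at most $b/2$ nodes have $g(u)>t$.

For $2<t<\rho$, at least $\alpha b/2$ edges cross $t$. The values of $t$ crossed by at least $\alpha b/4$ heavy edges have measure at most $8F_b\Lambda_b/(\alpha b)\le8\Lambda_b$.

Any other $t$ in this range is crossed by at least $\alpha b/4$ light edges. Since $G$ is simple, its window contains at least $\sqrt{\alpha b}$ nodes, and they all lie outside $K$. The values for which this window meets $A\setminus Z$ have measure $O(\Lambda_b)$. The values for which it lies within $Z$ have measure at most $4|Z|/\sqrt{\alpha b}\le8\Lambda_b$. Hence $\rho=O(\Lambda_b)$.

Add to $K$ every node $u$ with $g(u)\le\rho$. Its walk is the walk to a nearest old node of $K$, followed by a shortest path from that node to $u$. The new piece has $O(\Lambda_b)$ edges and original weight $O(1/F_b)$. The round at least halves $b$.

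**Stage 3.** Eventually $b\le C$ or $b\le\alpha/2$. If $b\le C$, join each remaining node to $K$ by a path of at most $D$ edges. These paths have total original weight at most $b\le C$. If $b\le\alpha/2$, each remaining node has at least $\alpha/2$ neighbors in $K$, because all degrees are at least $\alpha$. Join it to $K$ by its lightest such edge. These edges have total weight at most $2/\alpha\le2C$.

We now add up the pieces. By (3), every walk has $O(\Lambda)$ edges. Each walk contains one piece from Stage 1, and these pieces have total weight $O(n/F)=O(C)$. A round of Stage 2 contributes at most one piece to each of $b$ walks, for a total weight of

$$O(b/F_b)=O\big(1/\alpha+C\sqrt{b/n}\big).$$

There are at most $\log(\alpha n)$ rounds, because $b>1/\alpha$ in each. Their sum is $O(\log(\alpha n)/\alpha+C)=O(C)$. This proves Lemma 1 and part (a).

### 2.3 The Lower Bound

**Lemma 4** *There is a constant $\kappa=\kappa(D)\ge1$ with the following property. Let $F\ge1$, and let $L$ be an integer with $2\le L\le\Lambda(n,F)/6$. Then some $(n,\alpha,D)$-network has a partition into columns $Q_0,\dots,Q_L$ such that $|Q_0|,|Q_L|\ge n/4$ and*

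$$\sum_e x(e)\le\kappa FL .$$

*Here $x(uv)=\max\{0,|g(u)-g(v)|-1\}$, and $g(u)$ is the index of the column of $u$.*

*Proof.* Let $W=\lceil\sqrt{2\alpha n}\rceil\le3\sqrt{\alpha n}$. Then $LW\le n/2$. Give each inner column $W$ nodes, and divide the other nodes as evenly as possible between $Q_0$ and $Q_L$. Each end column has at least $n/4\ge W$ nodes. Make every column a clique, and join consecutive columns completely. All these edges have weight 0.

To check the flux, let $|S|\le n/2$, and call a column *full* if more than half of it lies in $S$. Not all columns are full. If some column is full, then a full column is next to one that is not. At least $W^2/4\ge\alpha|S|$ edges leave $S$ between these two. If no column is full, each node of $S$ has at least $W/2\ge\alpha$ neighbors outside $S$ in its own column.

We now add shortcuts, omitting loops and edges already present. Choose a node $q_j$ in each column. Let $h=\lfloor(D-1)/2\rfloor$, and put

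$$p_1=\max\{1,\lfloor F/W\rfloor\},\qquad p_{i+1}=\lceil F\rceil\,p_i .$$

For $1\le i\le h$, the *hubs of level $i$* are $q_L$ and the nodes $q_j$ for which $p_i$ divides $j$.

If $p_1>1$, join each node of each inner column to the nearest level-1 hub in that column or an earlier one. This adds weight at most $LWp_1\le FL$. Whether or not $p_1>1$, every node is now within one hop of a level-1 hub.

For $i<h$, join each level-$i$ hub that is not a level-$(i+1)$ hub to the nearest earlier level-$(i+1)$ hub. This adds weight at most $(L/p_i)p_{i+1}\le2FL$ for each $i$. Every node is now within $h$ hops of a level-$h$ hub.

We have $p_h=\Omega\big(F^{h-1}(1+F/\sqrt{\alpha n})\big)$. By (1), the number of level-$h$ hubs is therefore at most $L/p_h+2=O(F^{D/2-h})$. If $D=2h+1$, this number is $O(\sqrt F)$, and we join these hubs in a clique. If $D=2h+2$, it is $O(F)$, and we join them all to $q_0$. In either case we add $O(F)$ edges of weight at most $L$, and the diameter becomes at most $D$. ∎

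In this network, a path $P$ from $Q_0$ to $Q_L$ with $|P|$ edges satisfies

$$|P|+x(P)\ge L.\tag{4}$$

To prove part (b), apply Lemma 4 with $F'=F/(16\kappa)$ and $L=\lfloor\Lambda(n,F')/6\rfloor$. If $F'<1$ or $L<2$, then $\Lambda(n,F)=O(1)$, and the complete graph serves as the example.

Otherwise the total weight is at most $nL/(16C)$. A uniform flow sends at least $n/8$ units between $Q_0$ and $Q_L$. If its congestion is at most $C$, then (4) shows that the total of flow times number of edges is at least $nL/8-nL/16$. The average path length is thus at least $L/16=\Omega(\Lambda(n,F))$. Theorem 1 follows.

## 3 Proof of Theorem 2

We now state the routing result precisely. The quantities $T$ and $T_0$ are defined in (2).

**Theorem 2**

*(a) Let $G$ be an $(n,\alpha,D)$-network and $H$ an $n$-node graph of bounded degree. For every one-to-one placement of the nodes of $H$ on those of $G$, the edges of $H$ can be routed as paths with congestion and dilation $O(T)$.*

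*(b) Some $(n,\alpha,D)$-network has a permutation for which every choice of paths has congestion plus dilation $\Omega(T)$.*

*(c) Some $(n,\alpha,D)$-network has a permutation that takes $\Omega(T_0)$ steps to deliver, even if each packet is a word and each edge may carry an arbitrarily computed word in each direction at each step.*

For part (a), take $C=\min\{T,n\}$ and $F=n/C$. We claim that $\Lambda(n,F)\le2T$. This is clear if $T\ge\sqrt{n/\alpha}$. Otherwise $C=T$, $F>\sqrt{\alpha n}$ and $T^{D+2}\ge n^{D-1}/\alpha$, so

$$\Lambda(n,F)\le\frac{2(n/T)^{D/2}}{\sqrt{\alpha n}}\le2T .$$

Lemma 1 and the minimax argument now give a fractional routing of $H$ with congestion and dilation $O(T)$. By the rounding theorem of Karp et al. [10], a fractional routing of unit demands on paths with at most $\lambda$ edges can be rounded to one of those paths per demand, while adding at most $\lambda$ to each load. This proves part (a).

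We next prove the lower bound $\Omega(T_0)$. Let $F=n/T_0$. Then $F\ge\sqrt{\alpha n}\ge1$, and (1) and (2) give $\Lambda(n,F)\ge T_0$. Apply Lemma 4 with $L=\lfloor T_0/(8\kappa)\rfloor$. We may assume that $L\ge2$, since otherwise $T_0=O(1)$. The total weight is at most $n/8$.

Choose a permutation that sends at least $n/4$ packets from $Q_0$ to $Q_L$. If its paths have congestion $C$ and dilation $\lambda$, then averaging (4) over these packets gives $\lambda+C/2\ge L$.

The same network proves part (c). Fix the contents of all other packets. By induction on $t$, the state after step $t$ of the nodes with $g>t$ is determined by the words sent, at steps $\tau\le t$, from nodes with $g<\tau$ to nodes with $g>\tau$. An edge $e$ carries such a word at no more than $x(e)$ steps. Before step $L$, the state of $Q_L$ is therefore determined by at most $n/8$ words. It cannot determine $n/4$ arbitrary words.

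To finish part (b), we need an example with congestion $\Omega(\log(\alpha n)/\alpha)$. There is a constant $0<\alpha_0\le1$ such that a cubic graph $\Gamma_k$ on $k$ nodes with flux at least $\alpha_0$ exists for every even $k\ge4$ [2]. If $\alpha>\alpha_0/2$ or $n<64$, then $\log(\alpha n)/\alpha=O((n/\alpha)^{1/5})=O(T_0)$, and we are done. So assume neither holds.

Let $k$ be the largest even integer that is at most $\max\{4,(\alpha n)^{1/3}\}$. Let $s=\lfloor n/k\rfloor\ge8$ and $M=\lceil2\alpha s/\alpha_0\rceil\le s$. Divide the nodes into $k$ cliques of size $s$ or $s+1$, indexed by the nodes of $\Gamma_k$. For each edge of $\Gamma_k$, place a matching of $M$ edges between the two corresponding cliques. Finally, choose one hub in each clique and make all hubs adjacent. The diameter is at most 3.

To check the flux, take any cut and move each clique to the side that holds its majority. Suppose that $q$ nodes move, and that the side with fewer cliques then has $j$ of them. The original cut contains at least $qs/2$ clique edges and at least $\alpha_0Mj-3q$ matching edges. It therefore has at least $q+2\alpha sj$ edges, while its smaller side has at most $q+2sj$ nodes. So the flux is at least $\alpha$.

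Weight each edge by the distance in $\Gamma_k$ between the cliques of its ends. The total weight is $O(kM+k^3)=O(\alpha n)$. Since $\Gamma_k$ is cubic, each node is at weighted distance $\Omega(\log k)=\Omega(\log(\alpha n))$ from at least half of all nodes. By Hall's theorem, some permutation sends every node this far. Any routing of this permutation has weighted load $\Omega(n\log(\alpha n))$, and so has congestion $\Omega(\log(\alpha n)/\alpha)$. The same calculation applies to the uniform flow.

The worse of the two examples gives $\Omega(T)$, which completes the proof.

## 4 Proofs of Theorems 3 and 4

**Theorem 3** *For $2\le\Delta\le n^{1/3}$, there is a network with $\Theta(n)$ nodes, degree $O(\Delta)$, flux $\Omega(1)$ and diameter $O(\log n)$ in which some permutation requires congestion plus dilation $\Omega(\Delta\log n)$.*

*Proof.* Take $k=\Theta(n/\Delta^2)$, and replace every edge of $\Gamma_k$ by a path of $\Delta$ edges. The resulting graph $\Gamma'$ has flux $\Omega(1/\Delta)$. Indeed, a cut with $r$ edges leaves at most $r/\alpha_0$ original nodes on one side, and that side meets only $O(r)$ of the paths.

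Replace each node of $\Gamma'$ by a clique of $\Delta$ nodes, and join adjacent cliques completely. Round any cut by majorities, with $q$ and $j$ as in Section 3. The cut has at least $q\Delta/2+\Omega(j/\Delta)\cdot\Delta^2/4$ edges, and its smaller side has at most $q+\Delta j$ nodes. So the flux is $\Omega(1)$.

Choose a hub in every clique. For each edge of $\Gamma_k$, join the hub at one end to all the other hubs along the corresponding path. Degrees remain $O(\Delta)$. The network now contains $\Gamma_k$, with every node within two hops of it, so its diameter is $O(\log k)$.

Give the added edges weight $\Delta$ and all other edges weight 0. The total weight is $O(n)$, and $|P|+x(P)$ is at least the distance in $\Gamma'$ between the ends of $P$. Each node is at such distance $\Omega(\Delta\log k)=\Omega(\Delta\log n)$ from at least half of the nodes. Take a permutation that sends every node this far, and sum the inequality over its paths. ∎

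**Theorem 4** *Fix $D\ge3$. If two nodes of a simple graph of diameter at most $D$ are joined by $k$ edge-disjoint paths, then they are joined by $k$ edge-disjoint paths of average length $O(k^{(D-1)/2})$. The order of this bound is best possible.*

*Proof.* Call the nodes $v$ and $v'$. Let $c_j$ be the least total length of $j$ edge-disjoint paths between them. For $1\le j\le k$, take an optimal system of $j-1$ paths, viewed as a minimum-cost flow. Then $\ell=c_j-c_{j-1}$ is the distance from $v$ to $v'$ in the residual graph. Let $g(u)$ be the minimum of $\ell$ and the residual distance from $v$ to $u$.

The integer function $g$ changes by at most 1 along an unused edge. Along each of the $j-1$ paths it is nondecreasing, from 0 to $\ell$. Define $x$ from $g$ as in Lemma 4. Then $g$ is Lipschitz and the total weight is at most $k\ell$.

For $0\le i<\ell$, exactly $j-1$ used edges cross $i$, so at least $k-j+1$ unused edges cross it. Since the graph is simple, the levels $g=i$ and $g=i+1$ together contain at least $2\sqrt{k-j+1}$ nodes.

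Let $A$ be a large constant. If $\ell/A<(Ak)^{D/2-1}$, then $\ell=O(k^{D/2-1})$. Otherwise apply Lemma 2 with parameters $Ak$ and $\ell/A$. The covering sets meet $O(\ell/A)$ levels. So for at least half of the values of $i$, both levels lie in $Z$, and hence $\ell\sqrt{k-j+1}\le2|Z|$. In either case,

$$c_j-c_{j-1}=O\big(k^{D/2}/\sqrt{k-j+1}\big).$$

Summing over $j$ gives $c_k=O(k^{(D+1)/2})$.

For the lower bound, we may assume that $k$ is large. Use Lemma 4 with $n$ very large, $\alpha=2k/n$, $F=k/(2\kappa)$ and $L=\lfloor\Lambda(n,F)/6\rfloor=\Theta(k^{(D-1)/2})$. Choose $v\in Q_0$ and $v'\in Q_L$.

Consider a cut that separates $v$ from $v'$. If it separates the majorities of two consecutive columns, it has at least $W^2/4\ge k$ edges. Otherwise it separates $v$ or $v'$ from at least half of its own column, and so has at least $n/8\ge k$ edges. Thus $k$ edge-disjoint paths exist. By (4), any $k$ such paths have total length at least $kL-\kappa FL=kL/2$. ∎

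## 5 Remarks

Our bounds are for simple graphs with unit capacities, and they are tight only up to factors that depend on $D$. We leave the following questions open.

1. What is the exact dependence on $D$ when $D$ grows with $n$?
2. What is the worst-case routing time when flux, diameter and maximum degree are all prescribed? Theorems 2 and 3 settle two parts of this range.
3. Does the exponent $(D-1)/2$ of Theorem 4 also govern the tree packings of [4]?
4. Can the time $O(T)$ be approached by a distributed algorithm with no off-line computation? For routing in networks of large conductance, see [3].
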